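# What Subprocess Constraints Can Express

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subprocess-constrained Markov decision process (S-CMDP) bounds the expected discounted cost of the continuation after every reachable history. Gan and Mandal introduced the model with one cost function and named several costs as a next step. We determine exactly what the model with several costs can express. Three costs and finitely many auxiliary states enforce, on any finite MDP, every safety property whose violations a Turing machine can recognize. It follows that the value sets of finite rational S-CMDPs are exactly the effectively closed compact convex sets, and their optimal values are exactly the upper semicomputable reals. We also characterize the sets of policies that finitely many costs can enforce. The number three is optimal. With two costs, exactly feasible near-optimal policies can always be computed. With three, there is an instance of value one in which every computable feasible policy earns zero.

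## 1 Introduction

Constrained Markov decision processes (CMDPs) describe safety requirements through bounds on expected cumulative costs [Altman, 1999]. Their expressive power is well understood. A discounted constraint sees only the occupancy measure of a policy, so the achievable values form a polytope and stationary policies attain all of them. Requirements that depend on the history have therefore been given models of their own.

Gan and Mandal [2026] proposed to impose the cost bound after every reachable history. For the resulting S-CMDPs, they showed that the achievable value sets are the greatest bounded fixed point of a set-valued operator. Their value-set iteration (VSI) algorithm returns a policy that loses at most $\epsilon$ in reward and exceeds each bound by at most $\delta$. They observed that the method extends to several costs.

A fixed-point description does not tell us which objects occur. Which safety requirements can be written as subprocess constraints? Which sets can be achievable value sets? Is the violation $\delta$ needed, or is it an artifact of the algorithm? This paper answers these three questions.

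### 1.1 Our Work and Contributions

All our instances are finite and have rational data.

- We show that **three costs enforce every computable safety property** (Theorem 3). Take any MDP and any recursively enumerable set of forbidden histories. We add finitely many auxiliary states and three costs so that the feasible behaviors are exactly those that avoid the forbidden histories. The original process is not slowed down, and all its onward values are preserved.

- We obtain a **characterization of achievable value sets** (Theorem 6). In every dimension and for every rational discount factor, they are exactly the effectively closed compact convex sets. Three costs realize all of them, so further costs produce no new value sets.

- We obtain a **characterization of enforceable policy sets** (Theorem 8). They are exactly the sets defined by an effective convex recursion on a finite-dimensional vector. This class includes undiscounted chance constraints on arbitrary computable safety properties. It does not include bounds on the expected cost at each separate time step.

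- We prove that **three is the exact threshold** (Theorem 10 and Corollary 11). With at most two costs, $\epsilon$-optimal policies can be computed with $\delta=0$. With three costs this is impossible, even for one fixed instance and with unlimited running time.

### 1.2 Related Work

A single subprocess constraint also appears as a participation constraint in the work of Zhang et al. [2022]. They give an exact polynomial-time algorithm for finite horizons and a high-precision algorithm for discounted problems. For correlated equilibria of stochastic games, Gan and Majumdar [2025] justify bicriteria approximation by irrationality and NP-hardness results. The obstruction in Corollary 11 survives both algebraic probabilities and unlimited time.

Recursive descriptions of value sets go back to Abreu et al. [1990]. The closest structural results that we know are those of Abreu et al. [2020]. They bound the complexity of equilibrium payoff sets for two players and give a three-player example with countably many extreme payoffs. Our two-cost theorem adapts their two-player reasoning, which builds on Abreu and Sannikov [2014]. Our three-cost construction uses Lagrange multipliers that rise when constraints bind, a standard device in recursive contracts [Marcet and Marimon, 2019].

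Undecidability is known for controller synthesis from probabilistic temporal logics [Brázdil et al., 2006; Bordais et al., 2022] and for PCTL satisfiability [Chodil and Kučera, 2024]. From the last work we borrow the idea of placing configurations in convex position, so that a condition on an average constrains every successor. Suilen and Pérez [2026] prove undecidability for non-rectangular robust MDPs, whose values nevertheless remain computable. These results concern decision problems, whereas ours identify all the objects that a model can define. Our statements are modeled on the characterization of entropies of multidimensional subshifts by Hochman and Meyerovitch [2010]. Abel et al. [2021] study the corresponding expressiveness question for Markov rewards.

## 2 The Model with Several Costs

An MDP has a finite state set $S$, an initial state $s_0$, a nonempty finite set of actions at each state, rational transition probabilities $p$, and a rational discount factor $\gamma\in(0,1)$. A *history* $h=(s_0,a_0,\dots,s_t)$ uses only transitions of positive probability. We write $|h|=t$ and $s_h=s_t$. A policy $\pi$ maps histories to action distributions, and $h$ is *reachable* if it has positive probability under $\pi$. For a payoff $x:S\times A\to\mathbb Q^k$, the onward value is
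$$V_x^\pi(h)=\mathbb E_\pi\Big[\sum_{t\ge |h|}\gamma^{t-|h|}x(s_t,a_t)\,\Big|\,h\Big].$$

An S-CMDP with $d$ costs also has a cost $c:S\times A\to\mathbb Q^d$ and thresholds $\theta:S\to\mathbb Q^d$. A policy is *feasible* if
$$V_c^\pi(h)\le\theta(s_h)\quad\text{coordinatewise, for every reachable }h.$$
Any threshold that we leave unspecified is large enough to be vacuous. We do not normalize costs, since rescaling $c$ and $\theta$ together changes nothing. The *value set* of a payoff $x$ is
$$\mathcal V_x=\{V^\pi_x(s_0):\pi\text{ is feasible}\}.$$
For a scalar reward $r$, the *optimal value* is $\max\mathcal V_r$. Taking $x=(r,c)$ gives the achievable value set of Gan and Mandal.

**Definition 1 (Effective closedness).** A set $K\subseteq\mathbb R^k$ is *effectively closed* if an algorithm lists rational open boxes whose union is the complement of $K$. A family of sets is *uniformly* effectively closed if one algorithm does this given the index of the set.

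**Lemma 1.** *Every value set is compact, convex and effectively closed.*

**Enforcing a set of policies.** To impose a requirement on a given MDP, we allow auxiliary states that do not interfere with its operation.

**Definition 2 (Extension).** Let $M$ be an MDP with discount factor $\beta$, and let $\gamma\in(\beta,1)$. An *extension* of $M$ is an MDP with discount factor $\gamma$ whose states are divided into *main* and *side* states as follows.

1. Each main state lies over a state $s$ of $M$ and has the same actions. The initial state is main and lies over $s_0$.
2. Suppose action $a$ is played at a main state over $s$. For each $s'$ with $p(s'\mid s,a)>0$, there is exactly one main successor over $s'$, and it has probability $(\beta/\gamma)\,p(s'\mid s,a)$.
3. The remaining probability goes to side states, which never lead back to main states.

The histories of $M$ are then the main histories of the extension, so every policy of the extension restricts to a policy of $M$. Extend a payoff of $M$ by zero on side states. Its onward value at every main history is unchanged, because $\gamma\cdot\beta/\gamma=\beta$. If discounting is viewed as random termination, an extension replaces some terminations by an audit.

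An S-CMDP on an extension *enforces* a set $\mathcal P$ of policies of $M$ if $\mathcal P$ is exactly the set of restrictions of its feasible policies.

## 3 Three Costs Maintain a Register

We first show that three costs can force a policy to follow a program with one real register.

### 3.1 Register Programs

**Definition 3 (Register program).** A register program has finitely many *locations*. Each location has a nonempty finite set of *instructions*, and each instruction is a nonempty finite list of *branches*. A branch $(q,\varphi)$ consists of a location $q$ and a rational affine map $\varphi$ with positive slope.

A *play* starts at a location $q_0$ with register value $u_0$. At each step the controller selects an instruction, and then one of its branches $(q,\varphi)$ is taken. The location becomes $q$, and the register changes from $u$ to $\varphi(u)$.

A *strategy* maps finite plays to distributions over instructions. A play is *consistent* with it if each selected instruction has positive probability; any branch may be taken. The strategy is *bounded* if the register is uniformly bounded over all consistent plays. It is *tame* if the register always lies in $[0,1]$.

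Fix rationals $\gamma\in(0,1)$ and $\kappa\in(1,1/\gamma)$. Suppose each location $q$ has a rational weight $\omega_q\ge1$ and each branch has a positive rational probability. We call these data *balanced* if every instruction at every location $q$ satisfies
$$\sum_j p_j<1,\qquad \gamma\kappa\sum_j p_j\,\omega_{q_j}\alpha_j^2=\omega_q .\tag{1}$$
Here $(q_j,\varphi_j)$ are the branches of the instruction, $p_j$ are their probabilities, and $\alpha_j$ is the slope of $\varphi_j$.

**Lemma 2 (Simulation).** *From a balanced program, an initial location and a rational $u_0\in[0,1]$, one can compute an S-CMDP with three costs and discount factor $\gamma$ that runs the program. Instructions are its actions, and branches are taken with their assigned probabilities. With the leftover probability, the process leaves the program forever. Moreover:*

1. *every feasible policy restricts to a bounded strategy;*
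2. *every tame strategy extends to a feasible policy.*

### 3.2 The Construction

The register takes infinitely many values, so it cannot be stored in the state. We store it in the Lagrange multipliers of the three costs, which we call *prices*. A binding constraint can only raise a price. We therefore raise the three prices in rotation along a geometric trend, and write the register into their small deviations from that trend. The register can then move in both directions while every price rises.

**Nodes and prices.** A *node* is a triple $\nu=(e'',e',n)$. It records the last two branches taken, with $e'$ the most recent, and the time $n$ modulo $6$. Its location is the target of $e'$, and $\omega_\nu$ is the weight of that location. The initial node $\nu_0$ has $n=0$ and two dummy identity branches, so it is never revisited.

Index the costs modulo $3$. Let $\eta>0$ be a small rational, fixed in the proof. For $u\in\mathbb R$, put $u'=\varphi_{e'}^{-1}(u)$, $u''=\varphi_{e''}^{-1}(u')$ and $\sigma=(-1)^n$. The price vector $\lambda_\nu(u)\in\mathbb R^3$ has coordinates
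$$\lambda_{\nu,n}(u)=1+\sigma\eta u,\qquad \lambda_{\nu,n-1}(u)=\frac{1-\sigma\eta u'}{\kappa},\qquad \lambda_{\nu,n-2}(u)=\frac{1+\sigma\eta u''}{\kappa^2}.$$
If branch $j$ leads from $\nu$ to the node $\nu_j$, direct substitution gives
$$\kappa\,\lambda_{\nu_j}(\varphi_j(u))=\lambda_\nu(u)+\mu_j(u)\,\mathbf e_{n+1},\tag{2}$$
where $\mathbf e_i$ denotes a unit vector and
$$\mu_j(u)=\kappa\big(1-\sigma\eta\varphi_j(u)\big)-\kappa^{-2}(1+\sigma\eta u'').$$

For small $\eta$, the affine functions $\lambda_{\nu,n-1}$ and $\lambda_{\nu,n-2}$ are linearly independent. Hence each affine function $f$ determines a unique vector $[f]_\nu$ whose coordinate $n$ is zero and which satisfies $\lambda_\nu(w)\cdot[f]_\nu=f(w)$ for all $w$. Define
$$g_\nu(u)=\big[\,w\mapsto\omega_\nu(u^2-2uw)\,\big]_\nu,\qquad \mathbf m_\nu=\mathbf e_n-[\lambda_{\nu,n}]_\nu .$$
The vector $g_\nu(u)$ is the intended onward cost when the register is $u$. It traces a parabola as $u$ varies. The vector $\mathbf m_\nu$ spans the line orthogonal to all the prices $\lambda_\nu(w)$.

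**Costs and thresholds.** An instruction at $\nu$ has cost
$$c=\Big[\,w\mapsto\gamma\kappa\sum_jp_j\,\omega_{\nu_j}\varphi_j(w)^2-\omega_\nu w^2\,\Big]_\nu .\tag{3}$$
The function in brackets is affine by (1).

The leftover probability $p_0=1-\sum_jp_j$ leads to a *market state* for $\nu$. This state has two actions, with costs $\Lambda\mathbf m_\nu$ and $-\Lambda\mathbf m_\nu$ for a large $\Lambda$. Both lead to a sink with zero cost. The market lets the policy exchange one cost for the others at a rate that is fair at every register value.

At the node $\nu=(e'',e',n)$, cost $n$ has threshold $0$. At the initial node we constrain all three costs, by $\theta(\nu_0)=g_{\nu_0}(u_0)$.

**Why it works.** For a history $h$ ending at $\nu$, consider the gap
$$\Delta(h,u)=\lambda_\nu(u)\cdot V_c^\pi(h)+\omega_\nu u^2 .\tag{4}$$
Under a feasible policy, the gap is nonnegative. For $u$ in a fixed bounded interval, it also dominates a positive combination of the successors' gaps at the updated register values. The initial threshold forces the gap to vanish at $u_0$. It therefore vanishes along every consistent play, which keeps the register bounded.

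## 4 Enforcing Safety Properties

For a set $W$ of histories of $M$, let $\mathrm{Safe}(W)$ be the set of policies under which no history in $W$ is reachable.

**Theorem 3.** *Let $M$ be an MDP with discount factor $\beta$, let $W$ be a recursively enumerable set of its histories, and let $\gamma\in(\beta,1)$ be rational. From $M$, $\gamma$ and an algorithm enumerating $W$, one can compute an S-CMDP with three costs and discount factor $\gamma$ that enforces $\mathrm{Safe}(W)$.*

For example, any number of the anytime budget constraints of McMahan and Zhu [2024] can be enforced together by three costs.

To prove the theorem, we need a program that records the history and checks that it lies outside $W$. A single register must hold both the history and the memory of the checking algorithm. We put the history in its digits and the memory in its prime factorization.

### 4.1 Codes and Tests

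Let $B$ be a power of $210=2\cdot3\cdot5\cdot7$ with $B^2>1/\gamma$. Call the integers $B/2,\dots,B-3$ *digits*. We take $B$ large enough to give each transition $(s,a,s')$ of $M$ its own digit $D(s,a,s')$.

A *code of length $t$* is a number obtained from $1-1/B$ by $t$ operations $u\mapsto(u+D)/B$, where each $D$ is a digit. Applying the digits of a history $h$ in order gives its code $U(h)$. All codes lie in $[1/2,1)$.

Put $(P_1,P_2,P_3)=(2,3,5)$. A code $U$ and counter values $z\in\mathbb Z^3$ are stored together as
$$U[z]=U\cdot2^{-z_1}3^{-z_2}5^{-z_3}.$$
We use the following locations. Each listed pair is an instruction with one branch.

| Location | Instructions |
|---|---|
| $\mathsf{Zero}$ | $(\mathsf{Zero},2u)$ |
| $\mathsf{Unit}$ | $(\mathsf{Unit},Bu-j)$ for $j=0,\dots,B-1$ |
| $\mathsf{Code}$ | $(\mathsf{Zero},u-1+1/B)$, and $(\mathsf{Code},Bu-D)$ for each digit $D$ |
| $\mathsf{Test}_i$, $0\le i\le3$ | $(\mathsf{Code},u)$, and $(\mathsf{Test}_i,P_ju)$ for $j\in\{1,2,3\}\setminus\{i\}$ |
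| $\mathsf{Window}$ | $(\mathsf{Window},7u)$ and $(\mathsf{Unit},(14u-2)/5)$ |

A location *accepts* $u$ if there is a tame strategy starting there with register $u$. It *rejects* $u$ if there is no bounded strategy.

**Lemma 4.** *Let $U$ be a code and let $z\in\mathbb Z^3$.*

1. *$\mathsf{Unit}$ accepts the numbers in $[0,1]$ and rejects all others.*
2. *$\mathsf{Test}_i$ accepts $U[z]$ if $z\ge0$ and either $i=0$ or $z_i=0$. Otherwise it rejects.*
3. *$\mathsf{Window}$ rejects $u\in(0,1)$ if $7^bu\in(1/2,1)$ for some integer $b$. Otherwise it accepts.*
4. *If $U$ has length $t$, every code with a different digit sequence is at distance at least $B^{-t-1}/2$ from $U$.*

### 4.2 Auditing a History

Every partial computable function $f:\mathbb N\to\mathbb N$ is computed by a deterministic three-counter machine. Started on $(n,0,0)$, the machine halts on $(f(n),0,0)$ if $f(n)$ is defined, and runs forever otherwise. This follows from the two-counter simulation of Minsky [1967], with the third counter converting between $n$ and $2^n$.

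We turn such a machine into a program, with one location for each machine state.

- An increment of counter $j$ with next state $q$ becomes an instruction with the single branch $(q,u/P_j)$.
- A step "if $z_j=0$ go to $q$, else decrement and go to $q'$" becomes two instructions. One has branches $(q,u)$ and $(\mathsf{Test}_j,u)$. The other has branches $(q',P_ju)$ and $(\mathsf{Test}_0,P_ju)$.
- The halting state is the location $\mathsf{Window}$.

The machine never reads $U$. Instead, its output selects a comparison to make against $U$.

List all histories computably as $h_0,h_1,\dots$, and put $U_n=U(h_n)$ and $\rho_n=B^{-|h_n|-1}/2$. We define partial computable functions $f_+$ and $f_-$ with domain $\{n:h_n\in W\}$. On this domain, they return natural numbers such that, for some integers $b$ and $b'$,
$$2^{f_+(n)}7^{-b}\in(U_n,U_n+\rho_n),\qquad 2^{f_-(n)-1}7^{-b'}\in(U_n-\rho_n,U_n).\tag{5}$$
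Exhaustive search finds such numbers because $\log_72$ is irrational.

Let $\mathsf F_+$ and $\mathsf F_-$ be the initial locations of the programs for $f_+$ and $f_-$. We add two more locations.

- $\mathsf{Choose}$ has the two instructions $(\mathsf F_+,u)$ and $(\mathsf F_-,u)$.
- $\mathsf{Audit}$ has one instruction, with the two branches $(\mathsf{Audit},u/2)$ and $(\mathsf{Choose},u)$.

In effect, the controller must show for every forbidden history that the stored code lies above or below the code of that history.

**Lemma 5.** *$\mathsf{Audit}$ accepts $U(h)$ if $h\notin W$ and rejects it if $h\in W$.*

Theorem 3 follows by running $M$, appending one digit to the register at each step, and giving each step a branch to $\mathsf{Audit}$.

## 5 What Exactly Can Be Expressed?

### 5.1 Value Sets

The necessary conditions in Lemma 1 are also sufficient.

**Theorem 6.** *Fix a rational $\gamma\in(0,1)$. For $K\subseteq\mathbb R^k$, the following are equivalent.*

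1. *$K$ is a value set of some S-CMDP.*
2. *$K$ is a value set of an S-CMDP with three costs and discount factor $\gamma$.*
3. *$K$ is compact, convex and effectively closed.*

The policy writes the expansion of a point digit by digit, and Theorem 3 forbids it to leave $K$. For example, a Euclidean unit ball of any dimension is exactly the value set of a finite rational instance with three costs.

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals.

**Corollary 7.** *For every $d\ge3$ and every rational discount factor, the optimal values of feasible S-CMDPs with $d$ costs are exactly the upper semicomputable reals.*

Some of these numbers are not computable. On such an instance, no computable sequence of rational estimates converges to the optimal value at a computable rate. This applies in particular to the upper bounds produced by VSI.

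### 5.2 Policy Sets

Theorem 3 concerns requirements that must hold surely. Additional costs allow requirements on probabilities as well. Below, $h'$ denotes the history one step after $h$.

**Definition 4 (Convex recursion).** A *convex recursion of dimension $m$* on $M$ is a uniformly effectively closed family of convex sets $K_h\subseteq[-R,R]^{2m}$, indexed by histories, with a common bound $R$. A policy $\pi$ *satisfies* it if there are vectors $X(h)\in\mathbb R^m$ such that
$$\big(X(h),\ \mathbb E_\pi[X(h')\mid h]\big)\in K_h\quad\text{for every reachable }h.$$

**Theorem 8.** *Let $M$ have discount factor $\beta$, and fix a rational $\gamma\in(\beta,1)$. A set of policies of $M$ is enforced by some S-CMDP with discount factor $\gamma$ if and only if it is the set of policies satisfying some convex recursion. A recursion of dimension $m$ needs at most $2m+5$ costs, and $d$ costs give a recursion of dimension $d$.*

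**Chance constraints.** Let $W$ be recursively enumerable and let $\tau$ be a computable rational function of the history. Suppose that, conditional on each reachable $h$, the undiscounted probability that the trajectory has a prefix in $W$ must be at most $\tau(h)$. This is the convex recursion
$$K_h=\{(x,y)\in[0,1]^2:\ y\le x\le\tau(h),\ \text{and }x=1\text{ if a prefix of }h\text{ is in }W\}.$$
Indeed, any solution $X$ is a supermartingale that dominates the conditional probability. When the requirement holds, that probability is itself a solution. Seven discounted subprocess constraints therefore suffice.

**A limit.** Finite dimension is a real restriction. It excludes the time-indexed expectation constraints studied by Li et al. [2021].

**Proposition 9.** *There is a three-state MDP in which no S-CMDP, with any number of costs, enforces the set of policies with $\mathbb P(a_t=1)\le1/2$ for all $t\ge1$.*

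## 6 Why Not Two Costs?

Call a policy *computable* if an algorithm approximates its action probabilities at any given history to any given precision.

**Theorem 10.** *For S-CMDPs with at most two costs, feasibility is decidable. Given a feasible instance and a rational $\epsilon>0$, one can construct a computable, exactly feasible policy whose reward is within $\epsilon$ of the optimal value.*

The reason is that, in the plane, the thresholds at a state can create new corners only at the two ends of the Pareto frontier of costs. The frontier is therefore a polygonal line with boundedly many corners, and it can be found exactly. We make no claim about running time.

In particular, optimal values with two costs are computable. Thus three cannot be replaced by two in Theorem 3, Theorem 6 or Corollary 7. In the other direction, Theorem 10 fails with a third cost.

**Corollary 11.** *There is an S-CMDP with three costs and optimal value $1$ in which computable feasible policies exist and all of them have reward $0$.*

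## 7 Conclusion

We characterized the value sets and the policy sets that subprocess constraints can define. Three costs already give every effectively closed compact convex value set and every computable safety property. Exactly feasible near-optimal planning is possible in general if and only if there are at most two costs. From three costs on, every general algorithm needs a tolerance such as the $\delta$ of VSI.

Our constructions rely on constraints that hold with equality. A natural next question is which safety properties remain enforceable when every constraint may be violated by a fixed amount. It also remains to find the least number of costs needed for a convex recursion of dimension $m$.

## References

- D. Abel, W. Dabney, A. Harutyunyan, M. Ho, M. Littman, D. Precup and S. Singh. On the expressivity of Markov reward. *NeurIPS*, 2021.
- D. Abreu, B. Brooks and Y. Sannikov. Algorithms for stochastic games with perfect monitoring. *Econometrica* 88, 2020.
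- D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.
- D. Abreu and Y. Sannikov. An algorithm for two-player repeated games with perfect monitoring. *Theoretical Economics* 9, 2014.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- B. Bordais, D. Busatto-Gaston, S. Guha and J.-F. Raskin. Strategy synthesis for global window PCTL. arXiv:2204.14107, 2022.
- T. Brázdil, V. Brožek, V. Forejt and A. Kučera. Stochastic games with branching-time winning objectives. *LICS*, 2006.
- M. Chodil and A. Kučera. The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648, 2024.
- J. Gan and R. Majumdar. Value-set iteration: computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186, 2025.
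- J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.
- M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171, 2010.
- S. C. Kleene. Recursive functions and intuitionistic mathematics. *Proceedings of the 1950 International Congress of Mathematicians*, 1952.
- J. Li, D. Fridovich-Keil, S. Sojoudi and C. Tomlin. Augmented Lagrangian method for instantaneously constrained reinforcement learning problems. *CDC*, 2021.
- A. Marcet and R. Marimon. Recursive contracts. *Econometrica* 87, 2019.
- J. McMahan and X. Zhu. Anytime-constrained reinforcement learning. *AISTATS*, 2024.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
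- H. Zhang, Y. Cheng and V. Conitzer. Efficient algorithms for planning with participation constraints. arXiv:2205.07767, 2022.

## A Omitted Proofs

We repeatedly use one standard fact. A bounded function on reachable histories that satisfies the Bellman equation of a policy equals its onward value. If the function dominates the right-hand side of that equation, it dominates the onward value. Both statements follow by iteration, since the discount factor is less than one.

### A.1 Proofs in Section 2

**Proof of Lemma 1.** Describe a policy by the probabilities $y(h,a)$ of observing $h$ and then playing $a$. Put $y(h)=\sum_ay(h,a)$. These *flows* are exactly the nonnegative solutions of $y(s_0)=1$ and $y((h,a,s'))=y(h,a)\,p(s'\mid s_h,a)$. They form a convex set that is compact in the product topology.

A policy is feasible exactly when, for all $h$,
$$\sum_{\bar h\text{ extending }h}\ \sum_a\gamma^{|\bar h|-|h|}\,y(\bar h,a)\,c(s_{\bar h},a)\le y(h)\,\theta(s_h).$$
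The sum includes $\bar h=h$, and both sides vanish if $h$ is unreachable. These sums and $V_x^\pi(s_0)$ are continuous linear functions of the flow. Hence $\mathcal V_x$ is compact and convex.

Let $C$ be the largest absolute entry of $c$ and $x$, divided by $1-\gamma$. Truncate the flows and all sums to histories of length less than $n$, and relax the constraint at $h$ by $C\gamma^{n-|h|}$. Let $K_n$ be the set of vectors within sup-distance $C\gamma^n$ of the truncated payoff of a solution. This is a computable rational polytope containing $\mathcal V_x$.

Suppose $v$ lies in every $K_n$. Extend the witnessing truncated flows arbitrarily and take a limit point. It is a feasible flow with payoff $v$. Thus $\mathcal V_x=\bigcap_nK_n$. Listing the rational open boxes that miss some $K_n$ proves effective closedness. ∎

### A.2 Proofs in Section 3

**Proof of Lemma 2.**

*Choice of constants.* In this paragraph, implied constants depend on the balanced program, $\gamma$ and $\kappa$, but not on $\eta$. They are all computable.

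Let $\alpha',\alpha''>0$ be the slopes of $u'$ and $u''$ as functions of $u$. The coefficient matrix of $\lambda_{\nu,n-1}$ and $\lambda_{\nu,n-2}$ has determinant
$$\kappa^{-3}\sigma\eta(\alpha'+\alpha'')+O(\eta^2).$$
For small $\eta$, the vector $[f]_\nu$ is therefore well defined. It is $O(1/\eta)$ whenever $f$ has bounded coefficients. This covers the costs (3) and the vectors $g_\nu(u)$ for $u\in[0,1]$.

Every price has constant term $O(1)$ and slope $O(\eta)$. The determinant of any two prices is thus $O(\eta)$, and Cramer's rule gives $\mathbf m_\nu=O(1)$.

Choose a rational $\Lambda=O(1/\eta)$ such that $p_0\Lambda\ge\|g_\nu(u)\|_\infty$ for all leftover probabilities $p_0$, all nodes $\nu$ and all $u\in[0,1]$. All costs, and hence all onward costs, are now $O(1/\eta)$. Since prices have slope $O(\eta)$, there is a constant $R\ge1$, independent of $\eta$, such that every policy satisfies
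$$\big|(\lambda_\nu(u)-\lambda_\nu(0))\cdot V_c^\pi(h)\big|\le R|u|.$$
As $\omega_\nu\ge1$, this gives
$$\Delta(h,u)>\Delta(h,0)\quad\text{whenever }|u|>R.\tag{6}$$

On $[-R,R]$ we have $\mu_j(u)=\kappa-\kappa^{-2}+O(\eta)$. Fix $\eta<1$ small enough that every $\mu_j$ is nonnegative on this interval. Note also that $\lambda_{\nu_0}(u_0)\ge0$.

*Feasible policies are bounded.* Let $\pi$ be feasible, and let $h$ be a reachable history ending at $\nu=(e'',e',n)$. Write $h_{a,j}$ for its extension by instruction $a$ and branch $j$.

Take the inner product of the Bellman equation at $h$ with $\lambda_\nu(u)$. The market contributes nothing, since its onward cost is a multiple of $\mathbf m_\nu$. By (2) and (3),
$$\Delta(h,u)=\gamma\sum_a\pi(a\mid h)\sum_jp_j\Big(\kappa\,\Delta(h_{a,j},\varphi_j(u))-\mu_j(u)\,V^\pi_{c_{n+1}}(h_{a,j})\Big).$$
If $\pi(a\mid h)>0$, then $h_{a,j}$ is reachable and $V^\pi_{c_{n+1}}(h_{a,j})\le0$. Hence, for $|u|\le R$,
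$$\Delta(h,u)\ge\gamma\kappa\sum_a\pi(a\mid h)\sum_jp_j\,\Delta(h_{a,j},\varphi_j(u)).\tag{7}$$

Let $\zeta$ be the supremum of $\max\{0,-\Delta(h,u)\}$ over all reachable $h$ ending at nodes and all real $u$. By (6), the supremum can be restricted to $|u|\le R$, and it is finite. By (7), $\zeta\le\gamma\kappa\zeta$. Since $\gamma\kappa<1$, all these gaps are nonnegative.

Let $u_h$ be the register value after the play $h$. At the initial history, the threshold gives
$$\Delta(\nu_0,u_0)\le\lambda_{\nu_0}(u_0)\cdot g_{\nu_0}(u_0)+\omega_{\nu_0}u_0^2=0.$$
Now suppose $\Delta(h,u_h)=0$. Then $|u_h|\le R$, by (6) and $\Delta(h,0)\ge0$. So (7) applies, and each of its nonnegative terms must vanish. By induction, $\Delta(h,u_h)=0$ and $|u_h|\le R$ on every consistent play.

*Tame strategies extend.* Consider a consistent play ending at $\nu$ with register $u$, and an instruction of positive probability with cost $c$. Coordinate $n+1$ of $g_{\nu_j}$ is zero. So (2) gives, for all $w$,
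$$\lambda_\nu(w)\cdot g_{\nu_j}(\varphi_j(u))=\kappa\,\omega_{\nu_j}\big(\alpha_j^2(w-u)^2-\varphi_j(w)^2\big).$$
Combining this with (1) and (3), we obtain
$$\lambda_\nu(w)\cdot\Big(c+\gamma\sum_jp_j\,g_{\nu_j}(\varphi_j(u))\Big)=\omega_\nu\big((w-u)^2-w^2\big)=\lambda_\nu(w)\cdot g_\nu(u).$$
Therefore, for some real $t$,
$$g_\nu(u)=c+\gamma\sum_jp_j\,g_{\nu_j}(\varphi_j(u))+\gamma p_0\,t\,\mathbf m_\nu .$$
Coordinate $n$ of this equation reads $p_0t=-\sum_jp_j\,g_{\nu_j}(\varphi_j(u))_n$. Each $\varphi_j(u)$ lies in $[0,1]$, so $|t|\le\Lambda$.

In the market following this play and instruction, randomize so that the expected cost is $t\,\mathbf m_\nu$. The bounded function $h\mapsto g_\nu(u_h)$ then satisfies the Bellman equation, so it is the onward cost. It meets all the imposed thresholds with equality. ∎

### A.3 Proofs in Section 4

**Proof of Lemma 4.** Clearly $\mathsf{Zero}$ accepts $0$ and rejects everything else.

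*Part 1.* A base-$B$ expansion of $u\in[0,1]$ gives a tame strategy. Outside $[0,1]$, every instruction multiplies the distance to that interval by at least $B$.

*Part 2.* The location $\mathsf{Code}$ accepts every code, by removing its digits and then moving to $\mathsf{Zero}$.

We claim that it rejects every other $u\in\mathbb Z[1/B]$. A bounded play can move to $\mathsf{Zero}$ only from the value $1-1/B$, in which case $u$ is a code. A play that stays in $\mathsf{Code}$ eventually has an integer register $v$. If $v\ge1$, then $Bv-D-1\ge B(v-1)+2$. If $v\le0$, then $Bv-D\le Bv-B/2$. In both cases the register diverges.

A play that stays in $\mathsf{Test}_i$ forever also diverges, since $U[z]>0$. So a bounded play moves to $\mathsf{Code}$ with a value $U[z-z']$ that is a code, where $z'\ge0$, and $z'_i=0$ if $i\ne0$.

A code of length $t$ equals $N/B^{t+1}$ with $N\equiv-1\pmod B$. Its valuations at $2,3,5,7$ are therefore all equal. The numbers $U$ and $U[z-z']$ have the same valuation at $7$, so $z=z'$. Conversely, if $z$ meets the stated conditions, multiplying back to $U$ gives a tame strategy.

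*Part 3.* There is a unique integer $b$ with $7^bu\in[1/7,1)$, and $b\ge0$. A bounded play must leave $\mathsf{Window}$. By Part 1, it must do so from a value in $[1/7,1/2]$. This is possible exactly when $7^bu\le1/2$, and then it can be done tamely.

*Part 4.* Remove the common leading digits of the two codes. This multiplies their distance by at most $B^t$. If both remaining codes have positive length, their leading digits differ and their tails lie in $[1/2,1)$. Their distance is then at least $1/(2B)$. Otherwise one equals $1-1/B$ and the other is below $1-2/B$. ∎

**Proof of Lemma 5.** Put $U=U(h)$. Start $\mathsf F_\pm$ with register $U\,2^{-n}=U[(n,0,0)]$.

By Lemma 4(2), at each conditional step the test of the correct instruction accepts and the test of the other instruction rejects. A bounded strategy must therefore follow the machine. Following the machine keeps the register in $(0,1)$. Hence $\mathsf F_\pm$ accepts if $f_\pm(n)$ is undefined. Otherwise it has the same outcome as $\mathsf{Window}$ on $U\,2^{-f_\pm(n)}$.

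Suppose $h_n\in W$, and call the two numbers in (5) $U^+$ and $U^-$. Then $U^+\in(1/2,1)$ and $U^-\in(1/4,1)$. By Lemma 4(3):

- $\mathsf F_+$ rejects exactly when some $7^bU$ lies in $(U^+/2,U^+)$;
- $\mathsf F_-$ rejects exactly when some $7^bU$ lies in $(U^-,2U^-)$.

In all other cases they accept. Both intervals lie in $(1/4,2)$ and $U\in[1/2,1)$, so only $b=0$ is possible.

If both reject, then $U^-<U<U^+$, and Lemma 4(4) gives $h=h_n$. If $h=h_n$, then $U$ lies in both intervals, because $U^+/2<1/2\le U_n$ and $U_n<U^-+\rho_n<2U^-$.

Thus $\mathsf{Choose}$ rejects $U\,2^{-n}$ if $h=h_n\in W$, and accepts it otherwise. The plays from $\mathsf{Audit}$ reach $\mathsf{Choose}$ with exactly the values $U\,2^{-n}$ for $n\ge0$, and stay in $(0,1)$ until then. The lemma follows. ∎

**Proof of Theorem 3.**

*The program.* Make every state $s$ of $M$ a location, with one instruction for each action $a$. This instruction has a *main branch*
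$$\big(s',\,(u+D(s,a,s'))/B\big)$$
for each $s'$ with $p(s'\mid s,a)>0$, and one more branch $(\mathsf{Audit},u)$. Start at $s_0$ with $u_0=1-1/B$.

After a history $h$ of $M$, the register is $U(h)$. By Lemma 5, every bounded strategy restricts to a policy in $\mathrm{Safe}(W)$, and every policy in $\mathrm{Safe}(W)$ extends to a tame strategy.

*Balancing.* Add a location $\mathsf{Pad}$ that is a separate copy of $\mathsf{Unit}$. Add the branch $(\mathsf{Pad},u)$ to every instruction outside $\mathsf{Pad}$. Both conclusions above still hold, because $\mathsf{Pad}$ accepts $[0,1]$.

Fix a rational $\kappa\in(1,1/\gamma)$, and give weight $1$ to every location except $\mathsf{Pad}$. Give each main branch probability $(\beta/\gamma)\,p(s'\mid s,a)$. The main branches of an instruction then contribute $\beta/\gamma<1$ and $\kappa\beta/B^2<1$ to the left-hand sides in (1).

Give all remaining branches that do not enter $\mathsf{Pad}$ a positive probability so small that both left-hand sides stay below $1$. If the second one equals $\xi$ for a given instruction, give its branch to $\mathsf{Pad}$ probability $(1-\xi)/(\gamma\kappa\,\omega_{\mathsf{Pad}})$. For large $\omega_{\mathsf{Pad}}$, condition (1) then holds outside $\mathsf{Pad}$. Inside $\mathsf{Pad}$, use probability $1/(\gamma\kappa B^2)<1$.

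*The S-CMDP.* Apply Lemma 2, and call a node main if its location is a state of $M$. All other states are side states. The result is an extension of $M$, and the two parts of Lemma 2 show that it enforces $\mathrm{Safe}(W)$. ∎

### A.4 Proofs in Section 5

Both characterizations use the following device.

**Writing states.** Fix a discount factor $\beta$, a cube $[-R,R]^k$ with $R$ rational, and an integer $b>1/\beta$. A *writing state* has actions $a\in\{0,\dots,b-1\}^k$ with payoff
$$2Ra/b-R(1-1/b)\mathbf 1 .$$
It returns to itself with probability $1/(b\beta)$, and otherwise moves to a sink with zero payoff.

A policy generates a random infinite sequence $a_0,a_1,\dots$ along the path that stays in this state. Its onward value is the expectation of the point
$$2R\sum_{t\ge0}a_tb^{-t-1}-R\mathbf 1 .$$
Every point of the cube has such an expansion. Each finite prefix confines the point to a closed subcube.

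Let $K\subseteq[-R,R]^k$ be convex and effectively closed. Call a prefix *forbidden for $K$* if its subcube lies inside one of the boxes listed for the complement of $K$. The forbidden prefixes are recursively enumerable. An infinite sequence has no forbidden prefix exactly when its point lies in $K$.

Consequently, the policies that avoid forbidden prefixes achieve exactly the values in $K$. Their values lie in $K$ because $K$ is closed and convex. Each point of $K$ is achieved by writing its expansion.

**Proof of Theorem 6.** Statement 2 implies statement 1, and statement 1 implies statement 3 by Lemma 1.

Assume statement 3. Let $M$ consist of a writing state and its sink, with a rational discount factor $\beta<\gamma$ and a cube containing $K$. Let $W$ be the set of histories that have written a prefix forbidden for $K$. Theorem 3 enforces $\mathrm{Safe}(W)$ with three costs. Extensions preserve onward values, so the value set of the payoff is $K$. ∎

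**Proof of Corollary 7.** If $v$ is upper semicomputable and $q\le v$ is rational, then $[q,v]$ is effectively closed. Apply Theorem 6, and add vacuous costs if $d>3$.

Conversely, let $v=\max\mathcal V_r$, and fix a rational $R>v$. A rational $q\le R$ exceeds $v$ exactly when finitely many of the boxes listed for the complement of $\mathcal V_r$ cover $[q,R]$. These rationals can be enumerated, and their infimum is $v$. ∎

**Proof of Theorem 8.**

*From a recursion to an S-CMDP.* Take $R$ rational, and choose a rational $\beta'\in(\beta,\gamma)$. Let $M'$ be the following extension of $M$ with discount factor $\beta'$. Its main states are the pairs $(s,i)$, where $i$ is the parity of the time. From $(s,i)$, the leftover probability $1-\beta/\beta'$ leads to a writing state $G_i$ for the cube $[-R,R]^{2m}$.

Let $W$ consist of the histories that leave the main states after some $(h,a)$ and then write a prefix forbidden for $K_h$. This set is recursively enumerable, by uniformity.

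Under a policy in $\mathrm{Safe}(W)$, the value written after a reachable $(h,a)$ lies in $K_h$. Any choice of such values can be realized. Let $(X(h),Y(h))\in K_h$ be their average over $a\sim\pi(h)$.

Introduce two $\mathbb R^m$-valued costs $c^0$ and $c^1$, which vanish outside the writing states. At $G_i$, the cost $c^i$ is the second half of the payoff, and $c^{1-i}$ is $-1/\beta$ times the first half. Let $h$ be a reachable main history of parity $i$, and let $h'$ and $h''$ be the next two histories in $M$. Two Bellman steps give
$$V_{c^i}(h)=(\beta'-\beta)\big(Y(h)-\mathbb E[X(h')\mid h]\big)+\beta^2\,\mathbb E[V_{c^i}(h'')\mid h].$$

Require $V_{c^i}=0$ at all main states of parity $i$. For each $i$ this takes $m+1$ scalar costs with threshold zero, namely the coordinates of $c^i$ and the negative of their sum. By the displayed equation and boundedness, these constraints hold exactly when $Y(h)=\mathbb E[X(h')\mid h]$ at every reachable main history.

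Hence a policy of $M$ satisfies the recursion exactly when it extends to a policy in $\mathrm{Safe}(W)$ that meets these $2m+2$ constraints.

Apply Theorem 3 to $M'$ and $W$, and carry the $2m+2$ costs and their thresholds over to the resulting extension. Their onward values are preserved. An extension of $M'$ is also an extension of $M$, so this gives the required S-CMDP with $2m+5$ costs.

*From an S-CMDP to a recursion.* Consider an S-CMDP with $d$ costs on an extension of $M$, with transition probabilities $\hat p$. For a side state $z$, let $C(z)$ be the value set of $c$ starting from $z$. For a main state $\nu$ and an action $a$, put
$$H(\nu,a)=c(\nu,a)+\gamma\sum_z\hat p(z\mid\nu,a)\,C(z).$$
This is a Minkowski sum over the side successors of positive probability. It is itself a value set: start at a fresh unconstrained copy of $\nu$ with the single action $a$, and redirect the main successors to a zero-cost sink. So Lemma 1 applies to it.

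Let $R_0$ be a rational bound on all onward costs, and let $\nu_h$ be the main state reached by $h$. For $h=(h^-,a,s)$, define
$$K_h=\{(x,y):\ \|y\|_\infty\le R_0,\ \ y\le\theta(\nu_h),\ \ x-\beta y\in H(\nu_{h^-},a)\}.$$
At the initial history, replace the last condition by $x=0$. These sets form a convex recursion of dimension $d$.

Take a feasible policy. Let $\xi(h,a)\in H(\nu_h,a)$ be the immediate cost plus the discounted contribution of the side successors. Put $X=0$ at the initial history and $X(h,a,s')=\xi(h,a)+\beta V_c(h,a,s')$. Then $\mathbb E[X(h')\mid h]=V_c(h)$, so the recursion is satisfied.

Conversely, let $\pi$ satisfy the recursion, and put $Y(h)=\mathbb E[X(h')\mid h]$. For reachable $(h,a)$, convexity gives
$$\xi(h,a):=\sum_{s'}p(s'\mid s_h,a)\big(X(h,a,s')-\beta Y(h,a,s')\big)\in H(\nu_h,a).$$
Extend $\pi$ by feasible policies on the side states that realize $\xi(h,a)$. The bounded function $Y$ now satisfies the Bellman equation on main histories. So $V_c(h)=Y(h)\le\theta(\nu_h)$, and the extended policy is feasible. ∎

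**Proof of Proposition 9.** The initial state has one action, which leads to a left or a right state with probability $1/2$ each. Both are absorbing and have actions $0$ and $1$. Suppose the stated set is enforced. By Theorem 8, it is defined by a convex recursion of some dimension $m$.

For $i=1,\dots,m+2$, let $\pi_i$ play $1$ on the left only at time $i$, and on the right at all times except $i$. Each $\pi_i$ belongs to the set, so it has a solution $X_i$ of the recursion.

For a probability vector $\mu$, let $\pi_\mu$ be the behavior obtained by drawing $i\sim\mu$ and following $\pi_i$. Let $X_\mu(h)$ be the posterior average of $X_i(h)$ given $h$. By the tower property and the convexity of $K_h$, it solves the recursion for $\pi_\mu$.

At the one-step history $\ell$ that enters the left state, $X_\mu(\ell)=\sum_i\mu_iX_i(\ell)$. These $m+2$ vectors are affinely dependent, so $X_\mu(\ell)=X_{\mu'}(\ell)$ for some $\mu\ne\mu'$.

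Now use $(\pi_\mu,X_\mu)$ on the left and $(\pi_{\mu'},X_{\mu'})$ everywhere else. The recursion still holds at every reachable history. But for some $i$,
$$\mathbb P(a_i=1)=(\mu_i+1-\mu'_i)/2>1/2,$$
a contradiction. ∎

### A.5 Proofs in Section 6

**Proof of Theorem 10.** We may assume there are exactly two costs. We use Tarski's theorem in the following form [Basu et al., 2006]. Given a first-order formula over the reals with real algebraic coefficients, one can decide whether it has a solution, and if so compute a real algebraic one.

Let $C(s)$ be the value set of $c$ starting from $s$. Splitting off the first step of a policy, as in Gan and Mandal [2026], gives $C(s)=G(s)\cap\{v:v\le\theta(s)\}$, where
$$G(s)=\operatorname{conv}\bigcup_a\Big(c(s,a)+\gamma\sum_{s':\,p(s'\mid s,a)>0}p(s'\mid s,a)\,C(s')\Big).$$

*The frontier has boundedly many corners.* In this step we consider only states with $C(s)\neq\emptyset$. Fix points $v^1(s),v^2(s)\in C(s)$ that minimize the first and the second coordinate, respectively. For $\ell\in\mathbb R^2_{>0}$, let $F_s(\ell)=\min_{v\in C(s)}\ell\cdot v$, and let $v$ attain the minimum.

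Suppose $v_1=\theta_1(s)$. Every $w\in C(s)$ has $w_1\le v_1$ and $\ell\cdot w\ge\ell\cdot v$. Hence $w_2\ge v_2$, with equality only if $w=v$. So $v=v^2(s)$. Symmetrically, $v_2=\theta_2(s)$ implies $v=v^1(s)$.

If neither threshold binds, then $v$ is a local minimizer, and hence a global one, over the convex set $G(s)$. So
$$F_s(\ell)=\ell\cdot c(s,a)+\gamma\sum_{s'}p(s'\mid s,a)F_{s'}(\ell)$$
for some action $a$ whose successors all have nonempty value sets.

Each state thus satisfies one of at most $|A|+2$ equations. Every choice of one equation per state has a unique solution, which is linear in $\ell$. Put $N=(|A|+2)^{|S|}$. The concave function $t\mapsto F_s(t,1-t)$ agrees at each $t\in(0,1)$ with one of $N$ affine functions. It is therefore piecewise affine with at most $N$ pieces.

A minimizer at an interior point of a piece is a minimizer on the whole piece. Choosing one for each piece gives a list $L(s)\subseteq C(s)$ of at most $N$ points with
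$$\operatorname{conv}L(s)+\mathbb R^2_{\ge0}=C(s)+\mathbb R^2_{\ge0}.\tag{8}$$
If $C(s)$ is empty, let $L(s)$ be empty.

*Computing the frontier.* Call a family of lists $L(s)$, each with at most $N$ points, *self-generating* if every $v\in\operatorname{conv}L(s)$ satisfies $v\le\theta(s)$ and
$$v\ge\sum_a\bar\pi(a)\Big(c(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\,w(a,s')\Big)\tag{9}$$
for some action distribution $\bar\pi$ and vectors $w$. Here we require $w(a,s')\in\operatorname{conv}L(s')$ whenever $\bar\pi(a)\,p(s'\mid s,a)>0$.

Starting from a target $v$, play $\bar\pi$, take $w(a,s')$ as the next target, and repeat. The onward cost of this policy never exceeds its current target. So the policy is feasible, and $v\in C(s)+\mathbb R^2_{\ge0}$.

The family constructed for (8) is self-generating. Hence there is a self-generating family $L^*$ such that $\operatorname{conv}L^*(s)+\mathbb R^2_{\ge0}$ contains $L(s)$ for every $s$ and every self-generating $L$. Any such $L^*$ satisfies (8).

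This condition on $L^*$ is first-order, with a finite case distinction over the lengths of the lists. We can therefore compute an algebraic $L^*$. The instance is feasible exactly when $L^*(s_0)$ is nonempty.

*Optimizing the reward.* Choose $T$ with $2\gamma^T\max|r|/(1-\gamma)\le\epsilon/2$. A *plan* consists of action distributions for the histories of length less than $T$, and a target in $\operatorname{conv}L^*(s_h)$ for each reachable $h$ of length $T$. The Bellman equation then assigns targets to the shorter reachable histories. The plan is *valid* if all targets meet their thresholds.

By (8), every feasible policy gives a valid plan with the same first $T$ steps. By (9), every valid plan continues to a feasible policy.

Validity is a first-order condition, and the reward of the first $T$ steps is a polynomial in the plan. So we can compute an algebraic valid plan whose $T$-step reward is within $\epsilon/2$ of the supremum over valid plans. Continue it by computing algebraic solutions of (9). The resulting policy is computable, feasible and $\epsilon$-optimal. ∎

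**Proof of Corollary 11.** There is a decidable binary tree that has infinite paths but no computable infinite path [Kleene, 1952].

Let $M$ have two initial actions. The first gives reward $0$ and leads to a sink. The second gives reward $1$ and leads to an absorbing state with actions $0$ and $1$. All other rewards are zero. Forbid every history whose actions at that absorbing state spell a word outside the tree, and apply Theorem 3.

Taking the second action and following an infinite path is safe, so the optimal value is $1$.

Suppose a computable feasible policy has positive reward. Then it takes the second action with positive probability. From there, we can repeatedly search for an action of positive probability. This computes an infinite path of the tree, which is impossible.

Finally, taking the first action extends to a computable feasible policy. Since $W$ is decidable here, the correct instruction at $\mathsf{Choose}$ can be computed. The other choices in Lemmas 4 and 5, and the market probabilities in Lemma 2, are computable from the rational register value. ∎
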